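# THE CHOICE OF DIRECTION IN LEVITIN–POLYAK WELL-POSEDNESS FOR VECTOR QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levitin–Polyak well-posedness of a vector quasi-equilibrium problem is defined through a continuous field of interior directions of the ordering cones, although this field is not part of the problem. In this paper, we ask when a problem with continuous data in Banach spaces is well-posed for some field of unit vectors. A direction-free necessary condition is given, and the cones for which it is always sufficient are characterized in two settings. For an $n$-dimensional decision space and an upper semicontinuous cone map, the answer for convex problems is an inequality for the first and the $(n+1)$-st Bernstein widths of order intervals, uniform at infinity. Without convexity, a condition on common lower bounds must be added. For an infinite-dimensional decision space and a constant cone, sufficiency holds for all convex problems exactly when the cone has a bounded base or is not normal. It holds for all problems exactly when the cone is a ray or is not normal.

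## 1. INTRODUCTION

Well-posedness expresses that approximate solutions of a problem cluster at exact ones. The notion goes back to Tykhonov [1], and Levitin and Polyak [2] admitted approximate solutions that are slightly infeasible. Huang and Yang [3] treated functional constraints $g(x)\in K$, with infeasibility measured by $d(g(x),K)$. Li and Li [4] defined Levitin–Polyak (LP) well-posedness for vector equilibrium problems with variable ordering cones $C(x)$. Peng, Wang and Wu [5] introduced four types of it for vector quasi-equilibrium problems with functional constraints, and characterized them through the scalarization of Chen, Yang and Yu [6]. Bilevel problems with variable cones were considered more recently in [7].

In [4, 5], the tolerance of an approximate solution is measured along a continuous field $e(x)\in\operatorname{int}C(x)$, which is fixed in advance. The solution set does not depend on $e$, but well-posedness does, even when $\|e(x)\|=1$ (Example 2.1). To our knowledge, it has not been asked which problems are well-posed for *some* unit field.

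We study this question by means of the size $\psi(x)$ of the largest improvement available at $x$. A problem that is well-posed for a unit field is well-posed near its solution set, and is also well-posed when errors are measured by $\psi$. The converse requires good directions to be chosen continuously, and there are topological obstructions to this. Under assumptions (A1)–(A3) below, Theorems 3.1 and 4.1 show that the converse holds for a whole class of problems precisely in the following cases. The constants $\gamma_n$ and $\mu$ are defined in (2.2) and (2.3).

| Setting | Convex problems | All problems |
|---|---|---|
| $\dim X=n$, cone map upper semicontinuous in the sense of (A4) | $\gamma_n(C(x))$ is bounded at infinity | in addition, $\mu(C(x))$ is bounded away from $0$ at infinity |
| $\dim X=\infty$, constant cone | $C$ has a bounded base or is not normal | $C$ is a ray or is not normal |

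The closest work on the topological side concerns selections that avoid a set and their relation to dimension; see Michael [8], Uspenskij [9], and Gutev and Valov [10]. We use the classical tools of that subject: partitions of unity, barycentric subdivision, and extension of maps into spheres. Here a selection must keep a uniform distance from the origin, and we determine which cones permit this.

## 2. PRELIMINARIES

Let $X,Y$ be nonzero real Banach spaces and $Z$ a metric space. The closed unit ball of a space $L$ is $B_L$. Let $X_1\subset X$ and $K\subset Z$ be closed, let $g:X_1\to Z$ be continuous, and let $X_0=g^{-1}(K)\ne\emptyset$.

A *cone* always means a pointed closed convex cone $C\subset Y$ with nonempty interior. We write $w\le v$ if $v-w\in C$, and $w\ll v$ if $v-w\in\operatorname{int}C$. We put
$$[0,a]=\{v:0\le v\le a\},\qquad (0,a)=\{v:0\ll v\ll a\},\qquad J(a)=\{v:-a\le v\le a\}.$$
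For variable cones, these symbols refer to $C(x)$ at the point under consideration. We assume throughout:

- **(A1)** Each $C(x)$, $x\in X$, is a cone, and $\{(x,v):v\in\operatorname{int}C(x)\}$ is open.
- **(A2)** $f:X_1\times X_1\to Y$ is continuous and $f(x,x)=0$.
- **(A3)** $S:X_1\to2^{X_1}$ has nonempty values and a closed graph, and is lower semicontinuous.

The continuity requirements are those of [5, Theorem 3.2]. Let $X_2=\{x\in X_1:x\in S(x)\}$. The problem is to find $x\in X_0\cap X_2$ such that
$$f(x,y)\notin-\operatorname{int}C(x)\quad\text{for all }y\in S(x).\tag{VQEP}$$
Its solution set is $\Omega$. The problem is *convex* if each $S(x)$ is convex and $f(x,\cdot)$ is $C(x)$-convex on $S(x)$.

A *field* is a continuous map $e:X\to Y$ with $e(x)\in\operatorname{int}C(x)$. It is a *unit field* if $\|e(x)\|=1$ for all $x$. Unit fields exist, by (A1), a partition of unity and normalization. Let $\rho(x)$ denote either $d(x,X_0)$ or $d(g(x),K)$.

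**Definition 2.1** ([5]). A sequence $\{x_k\}\subset X_2$ is *$e$-approximating* if there are $\epsilon_k\ge0$ with $\epsilon_k\to0$, $\rho(x_k)\le\epsilon_k$ and
$$f(x_k,y)+\epsilon_ke(x_k)\notin-\operatorname{int}C(x_k)\quad\text{for all }y\in S(x_k).$$
(VQEP) is *$e$-LP well-posed* if $\Omega\neq\emptyset$ and every such sequence has a subsequence converging to a point of $\Omega$.

**Remark 2.1.** The two choices of $\rho$ give type I and generalized type I of [5]. The two types II also require $f(x_k,y_k)-\epsilon_ke(x_k)\in-C(x_k)$ for some $y_k\in S(x_k)$, which holds here with $y_k=x_k$. Our results therefore apply to all four types.

Define the set of improvements at $x\in X_1$ by
$$I(x)=\{v\gg0:\ f(x,y)+v\ll0\text{ for some }y\in S(x)\}.$$
By (A1)–(A3), the graph of $I$ is open in $X_1\times Y$. If $v\in I(x)$ and $0\ll w\le v$, then $w\in I(x)$. For a convex problem, $I(x)$ is convex. With $\sup\emptyset=0$, put
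$$\phi_e(x)=\sup\{t>0:te(x)\in I(x)\},\qquad \psi(x)=\sup\{\|v\|:v\in I(x)\}.\tag{2.1}$$
On $X_2$, the function $\phi_e$ is the gap function (4.1) of [5].

We say that a function $h:X_2\to[0,\infty]$ *forces on* $U\subset X$ if $\Omega\ne\emptyset$ and every sequence in $X_2\cap U$ along which $\rho$ and $h$ tend to $0$ has a subsequence converging to a point of $\Omega$. Thus $e$-LP well-posedness means that $\phi_e$ forces on $X$.

**Example 2.1.** Let $X_0=X=\mathbb R$, $S\equiv\mathbb R$, $f(x,y)=F(y)-F(x)$ and $\omega(x)=1/(1+x^2)$.

(i) Let $C=\mathbb R_+$ and $F=(1-\omega)\omega$. Then $\phi_e=F/e$, so the problem is ill-posed for $e=1$ and well-posed for $e=\omega$. We use unit fields to exclude such rescaling.

(ii) Let $C=\mathbb R^2_+$, with the maximum norm, and let $F=(1-\omega)\cdot(1,\omega)$. The problem is ill-posed for every constant field. It is well-posed for the unit field $e=(1,\omega)$, since then $\phi_e=1-\omega$.

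**Lemma 2.1.** *Suppose that, for some field $e_0$, the function $\phi_{e_0}$ forces on a neighborhood of $\Omega$. Then there is $\delta>0$ such that $\phi_e$ forces on $U_\delta=\{x:d(x,\Omega)\le\delta\}$ for every unit field $e$. If $\dim X<\infty$ and $\Omega\neq\emptyset$, then every $\phi_e$ forces on every bounded set.*

*Proof.* Under the first hypothesis, $\Omega$ is compact. By (A1), for small $\delta$ we have $e_0(x)+\delta B_Y\subset C(x)$ on $U_\delta$. Hence $\delta e\le e_0$ and $\phi_e\ge\delta\phi_{e_0}$ there.

For the second assertion, a bounded $e$-approximating sequence has a cluster point $x\in X_0\cap X_2$. Since $I$ has an open graph, $I(x)=\emptyset$. Thus $x\in\Omega$. ∎

**Definition 2.2.** (VQEP) is *locally LP well-posed* if the first hypothesis of Lemma 2.1 holds. It is *intrinsically LP well-posed* if, in addition, $\psi$ forces on $X$.

Neither notion depends on a choice of direction. If $\dim X<\infty$, intrinsic well-posedness simply says that $\psi$ forces on $X$. Since $\phi_e\le\psi$ for unit fields, well-posedness for a unit field implies intrinsic well-posedness.

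**Definition 2.3.** A cone map $C$ on $X$ is *exact* for a class of problems if every intrinsically LP well-posed problem in that class, with cone map $C$, is $e$-LP well-posed for some unit field $e$.

**Lemma 2.2.** *Let (VQEP) be intrinsically LP well-posed. There are $\eta>0$ and a closed set $A\subset X_2$, with $\psi>\eta$ on $A$, having the following property. If $I|_A$ has a continuous selection $v$ with $\inf_A\|v\|>0$, then (VQEP) is LP well-posed for some unit field. If $\dim X<\infty$, then $A$ may be chosen outside any prescribed bounded set.*

*Proof.* Take $\delta$ from Lemma 2.1; in finite dimension it may be arbitrarily large. Since $\psi$ forces, for small $\eta>0$ we have $\psi>\eta$ on
$$A=\{x\in X_2:\rho(x)\le\eta,\ d(x,\Omega)\ge\delta\}.$$
Extend $v$ continuously to $X$ by Dugundji's theorem. By (A1), the extension lies in $\operatorname{int}C(x)$ near $A$. Combining it with any field by a cutoff function, and normalizing, gives a unit field $e$ equal to $v/\|v\|$ on $A$.

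Then $\phi_e\ge\|v\|$ on $A$. So every $e$-approximating sequence eventually lies in $U_\delta$, where $\phi_e$ forces. ∎

The question of exactness does not arise in convex vector optimization.

**Proposition 2.1.** *Let $C$ be constant, let $S\equiv X_1=X_0$ be convex, and let $f(x,y)=F(y)-F(x)$ with $F$ continuous and $C$-convex. If the problem is locally LP well-posed, then it is LP well-posed for every unit field.*

*Proof.* Fix a unit vector $u$ and $s>0$ with $u+sB_Y\subset C$. Every unit field satisfies $\phi_e\ge s\phi_u$, so it suffices to treat $u$.

By separation, $\{\phi_u<\epsilon\}$ is the union of the nonempty convex sets $M(\xi)=\{x\in X_1:\xi F(x)<\inf\xi F+\epsilon\}$. Here $\xi$ ranges over the positive functionals with $\xi(u)=1$ and $\inf\xi F>-\infty$. Along a segment of such functionals, $\inf\xi F$ is finite, concave and upper semicontinuous, hence continuous. A point of $M(\xi)$ therefore belongs to $M(\xi')$ for nearby $\xi'$ on the segment. It follows that $\{\phi_u<\epsilon\}$ is connected.

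For each small $\delta>0$, local well-posedness gives $\epsilon>0$ such that this set has no point with $d(x,\Omega)=\delta$. Since it contains $\Omega$, it lies in $U_\delta$. As $\Omega$ is compact, $\phi_u$ forces on $X$. ∎

We turn to the geometry of a single cone $C$. It is *normal* if, for some $\gamma$, the inequalities $0\le w\le v$ imply $\|w\|\le\gamma\|v\|$. Equivalently, $J(a)$ is bounded for one, and then every, $a\gg0$. It has a *bounded base* if some $\xi\in Y^*$ satisfies $\xi(v)\ge\|v\|$ on $C$.

For $a\gg0$, the Bernstein widths of $J(a)$ are
$$r_j(a)=\sup\{r>0:\ rB_L\subset J(a)\text{ for some subspace }L\subset Y\text{ with }\dim L=j\}.$$
Let $\gamma_n(C)$ be the infimum of all $\Gamma>0$ such that
$$r_1(a)\le\Gamma\big(\|a\|+r_{n+1}(a)\big)\quad\text{for all }a\gg0.\tag{2.2}$$
This says that an interval much longer than $\|a\|$ is long in $n+1$ independent directions. Put also
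$$\mu(C)=\inf_{\substack{a,b\gg0\\ \|a\|=\|b\|=1}}\ \sup\{\|w\|:w\in[0,a]\cap[0,b]\}.\tag{2.3}$$
For $a,b\gg0$, the set $(0,a)\cap(0,b)$ is dense in $[0,a]\cap[0,b]$. Hence, if $0<\mu<\mu(C)$ and $\|a\|,\|b\|\ge r>0$, then
$$(0,a)\cap(0,b)\text{ contains a vector of norm greater than }\mu r.\tag{2.4}$$

A *triangular system of length $j$ and size $r>0$* consists of vectors $w_1,\dots,w_j$ and norm-one functionals $\xi_1,\dots,\xi_j$ such that $\|w_i\|=\xi_i(w_i)=r$, and $\xi_i(w_l)=0$ for $i<l$. The matrix $(\xi_i(w_l)/r)$ is triangular, with unit diagonal and entries in $[-1,1]$. So there is $\kappa_j>0$, depending only on $j$, such that for all $t\in\mathbb R^j$
$$\max_i\Big|\sum_lt_l\xi_i(w_l)\Big|\ge\kappa_jr\sum_l|t_l|,\qquad \max_l\Big|\sum_it_i\xi_i(w_l)\Big|\ge\kappa_jr\sum_i|t_i|.\tag{2.5}$$
In particular, if the $w_i$ lie in $J(a)$, then $r_j(a)\ge\kappa_jr$.

**Lemma 2.3.** *If $C$ is not normal and $a\gg0$, then $J(a)\cap H$ is unbounded for every closed subspace $H$ of finite codimension, and $r_j(a)=\infty$ for all $j$. Consequently, $\gamma_n(C)<\infty$ for every cone $C$ and every $n$.*

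*Proof.* The Minkowski functional of $J(a)$ is a continuous norm on $Y$. If $J(a)\cap H$ were bounded, then $H$, and therefore $Y$, would be complete in this norm. By the open mapping theorem $J(a)$ would be bounded, a contradiction.

We can thus choose triangular systems in $J(a)$ of any length and size, one vector at a time. Hence $r_j(a)=\infty$, and (2.2) holds. For a normal cone, (2.2) follows from $r_1(a)\le(2\gamma+1)\|a\|$. ∎

**Lemma 2.4.** *Let $C$ be normal, $\dim Y\ge2$ and $\mu(C)>0$. Then $C$ has no bounded base, $Y$ contains a copy of $c_0$, and $(Y,C)$ is not a vector lattice.*

*Proof.* Since $Y\setminus\{0\}$ is connected, there is $z\notin C\cup(-C)$. Let $r>0$ be its distance from this set. Whenever $z=a-b$ with $a,b\in C$, we have $\|a\|,\|b\|\ge r$.

Fix $0<\mu<\mu(C)$ and write $z=a_0-b_0$ with $a_0,b_0\gg0$. By (2.4), choose successively $w_k\in(0,a_{k-1})\cap(0,b_{k-1})$ with $\|w_k\|>\mu r$, and put $a_k=a_{k-1}-w_k$ and $b_k=b_{k-1}-w_k$.

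All finite sums of distinct $w_k$ lie in $[0,a_0]$. This rules out a bounded base. By normality it also shows that the divergent series $\sum w_k$ is weakly unconditionally Cauchy, and a Banach space with such a series contains $c_0$ [11].

Finally, in a vector lattice take $a=z^++tu$ and $b=z^-+tu$, with $u\gg0$ and $t>0$. Then $[0,a]\cap[0,b]=[0,tu]$, which contradicts (2.4) for small $t$. ∎

## 3. CRITERIA AND CHARACTERIZATIONS IN FINITE-DIMENSIONAL DECISION SPACES

In this section $\dim X=n<\infty$. We use two facts from dimension theory [12] about a set $A\subset X$.

- **(D1)** Every open cover of $A$ has a subordinate locally finite partition of unity $\{p_i\}$ with at most $n+1$ nonzero terms at each point.
- **(D2)** Every continuous map from a relatively closed subset of $A$ into the $n$-sphere extends to $A$.

For $\{p_i\}$ as in (D1) and a nonempty finite set $\sigma$ of indices, put
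$$q_\sigma=|\sigma|\Big(\min_{i\in\sigma}p_i-\max_{i\notin\sigma}p_i\Big)_+,\tag{3.1}$$
with $\max\emptyset=0$. These functions form a locally finite partition of unity, and $\operatorname{supp}q_\sigma\subset\operatorname{supp}p_i$ for $i\in\sigma$. At each point, the sets $\sigma$ with $q_\sigma>0$ form a chain, and each has at most $n+1$ elements.

Call a continuous map $a$ on $A$, with $a(x)\gg0$, *$\beta$-large* if each $[0,a(x)]$ contains a vector of norm $\beta$.

**Lemma 3.1.** *Let $a$ be $\beta$-large on $A$, with $\beta>0$, and let $\gamma_n(C(x))<\Gamma$ on $A$. Then there is a continuous $v$ with $v(x)\in(0,a(x))$ and $\inf_A\|v\|>0$.*

*Proof.* Put $\tau=\beta/(3\Gamma)$. By (2.2), at each point either $\|a(x)\|>\tau$ or $r_{n+1}(a(x))\ge2\tau$. In the second case there is a subspace $L$ of dimension $n+1$ with $a(x)+\tau B_L\subset\operatorname{int}C(x)$. By (A1) and the compactness of $B_L$, this inclusion persists near $x$.

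Apply (D1) and (3.1) to the resulting cover. For each $\sigma$, either $\|a\|>\tau$ on $\operatorname{supp}q_\sigma$, or there is an $(n+1)$-dimensional $L_\sigma$ with $\tau B_{L_\sigma}\subset J(a(x))$ on $\operatorname{supp}q_\sigma$. In the latter case, Auerbach's lemma gives a projection $P_\sigma:Y\to L_\sigma$ of norm at most $n+1$.

For a continuous $z:A\to L_\sigma$ and $s>0$, there is a continuous $z':A\to L_\sigma$ with
$$\|z'\|\ge s,\qquad\|z'-z\|\le2s.\tag{3.2}$$
Indeed, use (D2) to extend $z/\|z\|$ from $\{\|z\|\ge s\}$ to a map of $A$ into the unit sphere of $L_\sigma$, and multiply it by $\max\{\|z\|,s\}$.

Put $\epsilon_j=\tau(8(n+1))^{-j}$ and $v_0=a$. We define $v_1,\dots,v_{n+1}$ inductively. For each $\sigma$ with $|\sigma|=j$ for which $L_\sigma$ is defined, (3.2) gives a continuous $\zeta_\sigma:A\to L_\sigma$ with
$$\|\zeta_\sigma\|\le\epsilon_{j-1}/4,\qquad\|P_\sigma v_{j-1}+\zeta_\sigma\|\ge\epsilon_{j-1}/8.$$
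Summing over these $\sigma$, put
$$v_j=v_{j-1}+\sum_\sigma\min\{1,(n+1)q_\sigma\}\,\zeta_\sigma .$$
At most one term of the sum is nonzero at each point. Hence $\|v_{n+1}-v_j\|\le\epsilon_j/2$ for $0\le j\le n+1$, and
$$v_{n+1}(x)-a(x)\in\sum_{j=1}^{n+1}\frac{\epsilon_{j-1}}{4\tau}J(a(x))\subset\tfrac12J(a(x)).$$
So $v=v_{n+1}/2$ takes its values in $(0,a(x))$.

If $\|a(x)\|>\tau$, then $\|v_{n+1}(x)\|\ge\tau/2$. Otherwise choose $\sigma$ with $q_\sigma(x)\ge1/(n+1)$, and put $j=|\sigma|$. Then $L_\sigma$ is defined and $\|P_\sigma v_j(x)\|\ge\epsilon_{j-1}/8$. Thus $\|v_j(x)\|\ge\epsilon_j$ and $\|v_{n+1}(x)\|\ge\epsilon_j/2$. In both cases $\|v(x)\|\ge\epsilon_{n+1}/4$. ∎

For the necessity parts we assume that the cone map is upper semicontinuous in the following sense (compare [7]).

- **(A4)** For all $c\in X$ and $\theta>0$, we have $C(x)\cap B_Y\subset C(c)+\theta B_Y$ for $x$ near $c$.

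This holds for constant cones. If $\dim Y<\infty$, it means that $C$ has a closed graph.

**Definition 3.1.** Let $\eta,\epsilon>0$. An *$(\eta,\epsilon)$-obstruction* for a cone consists of a closed Euclidean ball $D$ of dimension at most $n$ and continuous maps $a,b$ from $D$ into the interior of the cone, such that:

(i) for each $z\in D$, the set $(0,a(z))\cup(0,b(z))$ contains a vector of norm greater than $\eta$;

(ii) every continuous $v$ on $D$ with $v(z)\in[0,a(z)]\cup[0,b(z)]$ satisfies $\min_D\|v\|\le\epsilon$.

It is *convex* if $a=b$.

**Lemma 3.2.** *Assume (A4). Suppose that $\|c_k\|\to\infty$ and that $C(c_k)$ has an $(\eta,\epsilon_k)$-obstruction, where $\eta$ is fixed and $\epsilon_k\to0$. Then some problem with cone map $C$ is intrinsically LP well-posed but is LP well-posed for no unit field. If the obstructions are convex, the problem can be chosen convex.*

*Proof.* We may assume $\|c_1\|\ge3$ and $\|c_{k+1}\|\ge\|c_k\|+3$. Denote the obstructions by $(D_k,a_k,b_k)$, fix a unit field $e_0$, and put $u_k=e_0(c_k)$. Choose $0<\theta_k\le\epsilon_k$ such that $2\theta_ku_k\le a_k(z)$ and $2\theta_ku_k\le b_k(z)$ for all $z$, in the order of $C(c_k)$. Let $R_k=1+\max_{D_k}\max\{\|a_k\|,\|b_k\|\}$.

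By (A1), (A4) and compactness, there is a closed ball $V_k$ about $c_k$, of radius at most $1$, with the following properties for $x\in V_k$. The maps $a_k,b_k$ take values in $\operatorname{int}C(x)$, condition (i) of Definition 3.1 holds for $C(x)$, and
$$w+\theta_ku_k\in C(c_k)\quad\text{for all }w\in C(x)\cap R_kB_Y.\tag{3.3}$$

Identify $D_k$ with an affine copy in $\operatorname{int}V_k$, and extend $a_k,b_k$ to $X$ through a retraction onto $D_k$. Take continuous $\chi_k:X\to[0,1]$, equal to $1$ on $D_k$ and supported in $V_k$. Put $\chi_0(x)=\min\{\|x\|,1-\sum_{k\ge1}\chi_k(x)\}$ and
$$a=\chi_0e_0+\sum_{k\ge1}\chi_ka_k,\qquad b=\chi_0e_0+\sum_{k\ge1}\chi_kb_k.$$
Choose $h\in X$ and $\ell\in X^*$ with $\ell(h)=1$. Let $X_0=X_1=X$ and
$$S(x)=\{x+th:|t|\le1\},\qquad f(x,y)=-\ell(y-x)_+\,a(x)-\ell(x-y)_+\,b(x).$$
For convex obstructions, use $0\le t\le1$ instead; the problem is then convex.

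In either case $I(x)=(0,a(x))\cup(0,b(x))$. Hence $\psi(x)\ge\min\{\|x\|,1/2,\eta/2\}$ and $\Omega=\{0\}$. Also $\phi_{e_0}(x)=\|x\|$ on $B_X$. So the problem is intrinsically LP well-posed.

Suppose it is LP well-posed for a unit field $e$. Then there is $\epsilon\in(0,1]$ with $\epsilon e(x)\in I(x)$ whenever $\|x\|\ge1$. On $D_k$ put $v=(\epsilon e+\theta_ku_k)/2$. Apply (3.3) to $\epsilon e(x)$, and to $a_k(x)-\epsilon e(x)$ or $b_k(x)-\epsilon e(x)$. This gives $v(x)\in[0,a_k(x)]\cup[0,b_k(x)]$ in the order of $C(c_k)$. By condition (ii), $\epsilon\le2\epsilon_k+\theta_k\le3\epsilon_k$ for every $k$, a contradiction. ∎

**Theorem 3.1.** *Let $\dim X=n<\infty$, and let the cone map $C$ satisfy (A1) and (A4).*

*(i) $C$ is exact for convex problems if and only if*
$$\limsup_{\|x\|\to\infty}\gamma_n(C(x))<\infty.\tag{3.4}$$

*(ii) $C$ is exact for all problems if and only if (3.4) holds and*
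$$\liminf_{\|x\|\to\infty}\mu(C(x))>0.\tag{3.5}$$

*The sufficiency parts do not require (A4).*

*Proof. Sufficiency in (i).* Take $A$ and $\eta$ from Lemma 2.2, with $\gamma_n(C(x))$ bounded on $A$. By (D1), there are vectors $v_i$ of norm $\eta$ and a partition of unity with
$$\operatorname{supp}p_i\subset O_i=\{x\in A:v_i\in I(x)\}.$$
By convexity, $a=\sum p_iv_i$ is a selection of $I$. At each point some $p_i$ is at least $1/(n+1)$, so $a$ is $\eta/(n+1)$-large. Lemmas 3.1 and 2.2 now give the required field.

*Sufficiency in (ii).* Choose $A$ so that also $\mu(C(x))>\mu$ on $A$, where $0<\mu<1$. Take $v_i,p_i,O_i$ as above. For $1\le|\sigma|\le n+1$, consider the map
$$x\mapsto\bigcap_{i\in\sigma}(0,v_i)\quad\text{on}\quad\bigcap_{i\in\sigma}O_i.$$
It has an open graph and convex values. By repeated use of (2.4), each value contains a vector of norm $\mu^n\eta$. The preceding argument gives it a $\mu^n\eta/(n+1)$-large selection $w_\sigma$.

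Put $a=\sum q_\sigma w_\sigma$, with $q_\sigma$ from (3.1). This map is continuous and $\mu^n\eta/(n+1)^2$-large. At a point $x$, choose an index $i$ in the smallest $\sigma$ with $q_\sigma(x)>0$. All the vectors $w_\sigma(x)$ that occur in the sum belong to the convex set $(0,v_i)\subset I(x)$. Thus $a$ is a selection of $I$, and Lemmas 3.1 and 2.2 apply again.

*Necessity of (3.4).* If (3.4) fails, there are $c_k$ with $\|c_k\|\to\infty$ and $a_k\in\operatorname{int}C(c_k)$ such that $r_1(a_k)>k(\|a_k\|+r_{n+1}(a_k))$. By Lemma 2.3, these cones are normal. After scaling,
$$r_1(a_k)=1,\qquad\|a_k\|\to0,\qquad r_{n+1}(a_k)\to0.$$

Let $j$ be the largest integer such that, for some $r>0$ and infinitely many $k$, the set $J(a_k)$ contains a triangular system of length $j$ and size $r$. By (2.5), $1\le j\le n$. Pass to such a subsequence, fix the systems, and let $P_k=(\xi_1,\dots,\xi_j):Y\to\mathbb R^j$ be the corresponding maps. Then
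$$s_k=\sup\{\|w\|:w\in J(a_k),\ P_kw=0\}\to0.$$
Otherwise the systems could be scaled down and lengthened along a subsequence.

Let $D$ be the Euclidean unit ball of $\mathbb R^j$. For $z\in\partial D$ put
$$M(z)=\sup\{\langle z,P_kw\rangle:w\in[0,a_k]\}.$$
This function is finite and continuous. Since $[0,a_k]=(a_k+J(a_k))/2$, (2.5) gives $M(z)\ge(\kappa_jr-\sqrt j\,\|a_k\|)/2$. A partition of unity yields a continuous $b:\partial D\to(0,a_k)$ with
$$\langle z,P_kb(z)\rangle>M(z)-1/k.$$
For large $k$ we have $\|b(z)\|>\eta$, where $\eta=\kappa_jr/(3\sqrt j)$. Extend $b$ to $D$ by
$$b(tz)=tb(z)+(1-t)a_k\qquad(z\in\partial D,\ 0\le t\le1).$$
Since $b(tz)\ge b(z)$, condition (i) of Definition 3.1 holds for the pair $(b,b)$.

Now let $v$ be continuous with $0\le v\le b$ on $D$. For $z\in\partial D$, we have $b(z)-v(z)\in[0,a_k]$, and so $\langle z,P_kv(z)\rangle>-1/k$. Thus $P_kv(z)+z/k$ points outward on $\partial D$. By Brouwer's theorem, it vanishes at some $z_0\in D$.

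Choose $w=\sum t_lw_l$ in the span of the triangular system with $P_kw=P_kv(z_0)$. By (2.5), $\sum|t_l|\le1/(k\kappa_jr)$. For large $k$, this gives $w\in J(a_k)$ and $\|w\|\le1/(k\kappa_j)$. Hence $(v(z_0)-w)/2\in J(a_k)\cap\ker P_k$, and
$$\|v(z_0)\|\le\epsilon_k:=2s_k+\frac1{k\kappa_j}\to0.$$
We have built convex $(\eta,\epsilon_k)$-obstructions. By Lemma 3.2, $C$ is not exact for convex problems.

*Necessity of (3.5).* If (3.5) fails, choose $c_k$ with $\|c_k\|\to\infty$ and unit vectors $a_k,b_k\in\operatorname{int}C(c_k)$ such that $[0,a_k]\cap[0,b_k]\subset k^{-1}B_Y$. Take $w\in(0,a_k)\cap(0,b_k)$. For $z\in[-1,1]$ put
$$a(z)=w+\min\{1,1+z\}(a_k-w),\qquad b(z)=w+\min\{1,1-z\}(b_k-w).$$
At each $z$, one of these is a unit vector.

If $v$ is as in Definition 3.1(ii), the closed sets $\{v\le a_k\}$ and $\{v\le b_k\}$ cover $[-1,1]$. They contain $1$ and $-1$, respectively, so they meet. At a common point $\|v\|\le1/k$. This is a $(1/2,1/k)$-obstruction, and Lemma 3.2 applies. ∎

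**Corollary 3.1.** *Let $\dim X=n<\infty$, and assume (A1) and (A4).*

*(i) Every constant cone is exact for convex problems.*

*(ii) Let $\dim Y=m\le n+1$. Then $C$ is exact for convex problems if and only if the cones $C(x)$ have a common normality constant outside a bounded set.*

*(iii) If $2\le\dim Y<\infty$, then $C$ is never exact for all problems.*

*Proof.* Part (i) follows from Lemma 2.3. For (ii), note that $ta\notin J(a)$ for $t>1$, so $r_{n+1}(a)\le r_m(a)\le\|a\|$. Thus (2.2) is equivalent to normality, with comparable constants. For (iii), finite-dimensional cones have bounded bases, so $\mu(C(x))=0$ by Lemma 2.4. ∎

The next example shows that the bound on $m$ in (ii) is sharp.

**Example 3.1.** Let $m\ge2$ and give $Y=\mathbb R\times\mathbb R^{m-1}$ the norm $\max\{|s|,|z|\}$, where $|z|$ is Euclidean. Put $\omega=\omega(x)=1/(1+\|x\|)$ and
$$C(x)=\{(s,z):\omega|z|\le s\}.$$
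For $a=(\omega s,z)$ with $|z|<s$, we have $J(a)\subset sB_Y$, and $J(a)$ contains every $(0,z')$ with $|z'|\le s-|z|$. Hence $r_1(a)\le\|a\|+r_{m-1}(a)$, and $\gamma_n(C(x))\le1$ for $n\le m-2$.

On the other hand, $0\le(\omega,z)\le(2\omega,0)$ when $|z|=1$, so the normality constants tend to infinity. Therefore this cone map is exact for convex problems if and only if $n\le m-2$.

By Lemma 2.4, a normal lattice cone other than a ray is never exact for all problems. Nevertheless, there is an infinite-dimensional normal cone that is.

**Example 3.2.** Let $\Pi$ be the Poulsen simplex, a compact Choquet simplex whose extreme points are dense [13]. Let $Y$ be the space of continuous affine functions on $\Pi$, with the supremum norm, and let $C$ be its cone of nonnegative functions.

For unit vectors $a,b\gg0$, both functions exceed $1/2$ at the midpoint of a maximizer of $a$ and a maximizer of $b$. Hence both exceed $1/2$ at some extreme point $p$.

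Edwards' theorem [14] states that on a Choquet simplex, a continuous affine function can be inserted between an upper semicontinuous convex function and a lower semicontinuous concave majorant of it. Applying it to $\frac12\mathbf 1_{\{p\}}\le\min\{a,b\}$ gives $\mu(C)\ge1/2$. By Theorem 3.1, $C$ is exact for all problems on every finite-dimensional $X$.

## 4. CRITERIA AND CHARACTERIZATIONS IN INFINITE-DIMENSIONAL DECISION SPACES

In infinite dimension there is no bound on the number of overlapping terms in a partition of unity. This creates a further obstruction, even for a constant cone and a linear objective.

**Theorem 4.1.** *Let $\dim X=\infty$, and let $C$ be a constant cone.*

*(i) $C$ is exact for convex problems if and only if it has a bounded base or is not normal.*

*(ii) $C$ is exact for all problems if and only if $\dim Y=1$ or $C$ is not normal.*

*When exactness fails in (i), it fails for a problem with $X_0=X$, a unique solution, $f(x,y)=T(x-y)$ for a bounded linear operator $T$, and a Hausdorff continuous polytope-valued map $S$.*

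*Proof.* For the sufficiency parts, take $A$ and $\eta$ from Lemma 2.2.

*The case of a bounded base.* Suppose that $\xi(v)\ge\|v\|$ on $C$ and that the sets $I(x)$ are convex. A partition of unity gives a selection $v=\sum p_iv_i$ with $v_i\in C$ and $\|v_i\|=\eta$. Then $\xi(v)\ge\eta$, so $\|v\|\ge\eta/\|\xi\|$. This also covers all problems with $\dim Y=1$, since $I(x)$ is then an interval.

*The case of a cone that is not normal.* Fix a unit vector $u\gg0$. By Lemma 2.3, choose unit vectors $z_k\in J(u)/(k+1)$ successively, with $z_{k+1}$ in the kernel of a norming functional of $z_k$. For $0\le t\le1$ put $z(k+t)=(1-t)z_k+tz_{k+1}$. Then
$$z(s)\in J(u)/s\quad(s\ge1),\qquad\|z(k+t)\|\ge\max\{1-t,\,2t-1\}\ge1/3.$$

At each point of $A$, all small positive multiples of $u$ belong to $I(x)$. A partition of unity therefore gives a continuous $s:A\to[12,\infty)$ with $3u/s(x)\in I(x)$. Put $v(x)=z(s(x))+2u/s(x)$. Then $u/s(x)\le v(x)\le3u/s(x)$, so $v$ is a selection of $I$. Also $\|v\|\ge1/6$. No convexity was used.

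*Necessity in (i).* Let $C$ be normal, with constant $\gamma$, and without a bounded base. By separation, $0$ lies in the closed convex hull of the unit vectors of $C$. So for each $k\ge1$ there are unit vectors $v_{k,0},\dots,v_{k,N_k}\gg0$ and a probability vector $\lambda^k$ with
$$\Big\|\sum_i\lambda^k_iv_{k,i}\Big\|<1/k.\tag{4.1}$$

Fix a unit vector $h\in X$. Choose an $N_k$-dimensional simplex $D_k$ in the interior of $3kh+B_X$, with barycentric coordinates $t_0,\dots,t_{N_k}$. Extend $\min\{1,(N_k+1)t_i\}$ from $D_k$ to a continuous $\chi_{k,i}:X\to[0,1]$ supported in $3kh+B_X$.

Number the pairs $(k,i)$ by $j\ge1$. Let $v_0\gg0$ be a unit vector, and put
$$\chi_0(x)=\min\Big\{\|x\|,\ 1-\max_{j\ge1}\chi_j(x)\Big\}.$$
Note that $\chi_0=0$ on every $D_k$. Since $\dim X=\infty$, there is a biorthogonal system $(h_j,\ell_j)_{j\ge0}$ in $X\times X^*$ with $\sum\|\ell_j\|<\infty$. Let $X_0=X_1=X$ and
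$$Tx=\sum_j\ell_j(x)v_j,\qquad f(x,y)=T(x-y),\qquad S(x)=x+\operatorname{conv}\big(\{0\}\cup\{\chi_j(x)h_j:j\ge0\}\big).$$
The family $\{\chi_j\}$ is locally finite, so $S$ is polytope-valued and Hausdorff continuous.

The set $I(x)$ is the union of the intervals $(0,a)$ with $a\in\operatorname{conv}\{\chi_j(x)v_j:j\ge0\}$. Hence $\psi(x)\ge\min\{\|x\|,1/2\}$ and $\Omega=\{0\}$. Also $\phi_{v_0}(x)=\|x\|$ on $B_X$. So this convex problem is intrinsically LP well-posed.

Suppose it is LP well-posed for a unit field $e$. Then there is $\epsilon>0$ with $\epsilon e(x)\in I(x)$ on all the $D_k$. For each $x\in D_k$ there is consequently a probability vector $\lambda$ such that
$$\epsilon e(x)\ll\sum_i\lambda_iv_{k,i},\qquad \lambda_i=0\text{ whenever }t_i(x)=0.\tag{4.2}$$
These conditions are convex in $\lambda$ and, for fixed $\lambda$, open in $x\in D_k$. By a partition of unity, $\lambda=\lambda(x)$ may be chosen continuous.

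In barycentric coordinates, $\lambda$ maps every face of the simplex into itself. It therefore has degree one and is onto. At a point where $\lambda(x)=\lambda^k$, (4.1), (4.2) and normality give $\epsilon\le\gamma/k$. This is impossible for large $k$.

*Necessity in (ii).* Let $C$ be normal and $\dim Y\ge2$. If $C$ has no bounded base, use the problem just constructed. Otherwise $\mu(C)=0$ by Lemma 2.4, and the last step in the proof of Theorem 3.1 gives $(1/2,1/k)$-obstructions on $[-1,1]$. The proof of Lemma 3.2 uses the dimension of $X$ only to place copies of the balls $D_k$ in $X$. It therefore applies here and yields the required problem. ∎

**Remark 4.1.** (i) The criteria in [4, 5] concern a prescribed field. Theorems 3.1 and 4.1 determine when the existence of a suitable unit field can be read off from local well-posedness and the single function $\psi$.

(ii) Proposition 2.1 and Theorem 4.1 isolate the role of the moving constraint. With a constant cone, a linear objective and a fixed convex set $S\equiv X_1=X_0$, all unit fields give the same notion. With moving polytopes, an intrinsically well-posed problem may admit no unit field at all. This occurs, for example, for the positive cone of $\ell_\infty$ on every infinite-dimensional $X$, whereas by Corollary 3.1 it never occurs for that cone on a finite-dimensional $X$.

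(iii) We have not characterized exactness for variable cones when $X$ is infinite-dimensional.
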